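\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\bcirc}{bcirc}

\title{Sharp rates and lower bounds for tensor randomized coordinate descent with heavy-ball momentum on a family with outlying singular values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gain from the minimal residual heavy-ball momentum of Ji, Ke and Yin is determined on a family of tensor least squares problems. Each block is one lateral slice, all column fibers of the right-hand side equal one Gaussian vector, and the active Fourier slice has Gram matrix $\lambda I+(1-\lambda)(g_i^Tg_j)$, where $g_1,\dots,g_q$ are equidistributed unit vectors in $\R^r$. It is proved that, as $q\to\infty$, the relative mean squared error after $tq$ iterations tends to $e^{-\phi t}$. Without momentum, $\phi=2\lambda/(1+\lambda)$. With momentum, when subsequently $\lambda\to0$, the rate is asymptotic to $4\lambda$ for $r=1$, has exact order $1/\ln^2(1/\lambda)$, $\sqrt\lambda$ and $\lambda\ln(1/\lambda)$ for $r=2,3,4$, and is asymptotic to $2\lambda(r-2)/(r-4)$ for $r\ge5$. On this family, the speed-up is therefore unbounded precisely when there are two, three or four outlying singular values. For every other $r$, the rate already guaranteed without momentum can be improved by at most a constant factor.
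\end{abstract}

\section{Introduction}

Consider the least squares problem
\begin{equation}\label{eq:ls}
\min_{\mathcal X}\|\mathcal B-\mathcal A*\mathcal X\|_F^2,\qquad
\mathcal A\in\R^{n_1\times n_2\times n_3},\quad \mathcal B\in\R^{n_1\times p\times n_3},
\end{equation}
under the t-product \cite{KM}. The error of an iterate $\mathcal X^{(k)}$ is measured by $\mathcal E^{(k)}=\mathcal A*(\mathcal X_{LS}-\mathcal X^{(k)})$, where $\mathcal X_{LS}$ solves \eqref{eq:ls}.

Ji, Ke and Yin \cite{JKY} introduced the tensor randomized average block coordinate descent (tRABCD) method, which performs an exact line search along the gradient of a random block. Its heavy-ball version (tRABCD-HB) minimizes the residual over this gradient and the previous step together. For $\bcirc(\mathcal A)$ of full column rank, their bound for tRABCD-HB reads
\begin{equation}\label{eq:JKY}
\E\|\mathcal E^{(k)}\|_F^2\le
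\left[(1-\Gamma_2^2)\left(1-\frac{\sigma_{\min}^2(\bcirc(\mathcal A))}{\Gamma_1\|\mathcal A\|_F^2}\right)\right]^k\|\mathcal E^{(0)}\|_F^2,
\end{equation}
and their bound for tRABCD is the same with $\Gamma_2=0$. Here $\Gamma_1$ is the largest ratio of the squared spectral norm to the squared Frobenius norm of a block. The number $\Gamma_2^2$ is an infimum of squared cosines along the trajectory, so \eqref{eq:JKY} leaves the size of the gain open.

For matrices, this choice of momentum was developed by Zeng, Han, Su and Xie \cite{ZHSX} and by Lorenz and Winkler \cite{LW}. Sun, Han and Xie \cite{SHX} extended it to longer memories. Zeng, Cai, Han and Xie \cite{ZCHX} studied the column version as a randomized conjugate gradient method, and pointed out that their improvement factor is not expressed through the matrix and the sampling distribution alone. Derezi\'nski, Needell, Rebrova and Yang \cite{DNRY} showed that block Kaczmarz methods can exploit outlying singular values.

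Negative results are known for related methods. Knyazev and Lashuk \cite{KL} proved that adversarial preconditioners can reduce conjugate gradients to steepest descent. Kuruzov, Dorofeev and Gasnikov \cite{KDG} constructed strongly convex functions on which exact subspace methods with short windows are not accelerated. Kidambi et al.\ \cite{KNJK} gave a lower bound for the stochastic heavy-ball method with fixed parameters. These results do not cover minimal residual parameters under random sampling from a fixed least squares problem.

In this paper, we compute the actual rates of tRABCD and tRABCD-HB on a family with $r$ outlying singular values and equidistributed dominant components. The blocks are single slices, the right-hand side is Gaussian with equal column fibers, and the number of slices tends to infinity before the smallest squared singular value $\lambda$ tends to zero. The speed-up then tends to $2$ for $r=1$ and to $(r-2)/(r-4)$ for $r\ge5$. In between it is unbounded: the momentum gains a logarithm for $r=4$, takes a square root for $r=3$, and leaves only a squared logarithm of $1/\lambda$ for $r=2$. To our knowledge, this transition has not been described before. The rates also limit every possible improvement of \eqref{eq:JKY}.

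Section~\ref{sec:base} introduces the family and treats tRABCD. Section~\ref{sec:hb} shows that tRABCD-HB has an exact limiting rate, and Section~\ref{sec:rates} evaluates this rate. Conclusions are drawn in Section~\ref{sec:con}.

\section{The test problems and the method without momentum}\label{sec:base}

Let $\mathbb S$ and $\mathbb B$ be the unit sphere and the closed unit ball of $\R^r$. Vectors in $\R^r\oplus\R^q$ are written as $(x,y)$, and $e_1,\dots,e_q$ is the standard basis of the second summand.

\begin{example}\label{ex}
Fix $r\ge1$ and $0<\lambda<1$, and put $\omega=\sqrt{1-\lambda}$. For each $q>r$, choose $g_1,\dots,g_q\in\mathbb S$ so that their empirical distribution converges weakly to the uniform distribution as $q\to\infty$. Let
\[
A=[a_1,\dots,a_q]\in\R^{(r+q)\times q},\qquad a_j=\omega g_j+\sqrt\lambda\,e_j .
\]
Let $\mathcal A\in\R^{(r+q)\times q\times n_3}$ be any tensor whose frontal slices sum to $A$ and whose lateral slices have equal Frobenius norms. Every block consists of one lateral slice. All $pn_3$ column fibers of $\mathcal B$ equal one standard Gaussian vector $B$, independent of the sampling, and $\mathcal X^{(0)}=\mathcal O$.
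\end{example}

Independent uniform points $g_j$ almost surely satisfy the assumption. The matrix $A^TA$ has $r$ eigenvalues asymptotic to $(1-\lambda)q/r$, and its other eigenvalues equal $\lambda$. If $A$ is the first frontal slice of $\mathcal A$ and the others vanish, then $\bcirc(\mathcal A)$ has full column rank, $\Gamma_1=1$, and the factor in \eqref{eq:JKY} is $(1-\Gamma_2^2)(1-\lambda/q)$ for every $r$.

On tensors with equal column fibers, $\mathcal A$ and $\mathcal A^T$ act as $A$ and $A^T$, and Frobenius inner products are $pn_3$ times Euclidean ones. Both methods therefore reduce to their matrix versions for $(A,B)$, with independent uniform indices $j_0,j_1,\dots$. We study the relative error after $t$ sweeps,
\[
\varepsilon_q(t)=\E\|\mathcal E^{(\lfloor tq\rfloor)}\|_F^2\big/\E\|\mathcal E^{(0)}\|_F^2,
\]
where expectations are taken over $B$ and the indices.

For both methods the residual will have the form
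\begin{equation}\label{eq:form}
R_k=M_kB,\qquad M_0=I,\qquad M_{k+1}=\Pi_kM_k,\qquad \Pi_k=I-d_kd_k^T .
\end{equation}
Here $d_{-1}=0$, and $d_k=(x_k,y_k)\in\spn\{a_{j_k},d_{k-1}\}$ is a unit vector or zero, determined by $j_0,\dots,j_k$. For tRABCD, $d_k=a_{j_k}$. Put
\[
\Sigma_k=M_kM_k^T,\qquad W_{k,n}=I-(\Pi_{k+n-1}\cdots\Pi_k)^T(\Pi_{k+n-1}\cdots\Pi_k).
\]
Both matrices lie between $0$ and $I$. The least squares residual has mean squared norm $r$, so
\begin{equation}\label{eq:trace}
\varepsilon_q(t)=\frac{\E\tr\Sigma_{\lfloor tq\rfloor}-r}{q},\qquad
\tr\Sigma_k-\tr\Sigma_{k+n}=\tr(\Sigma_kW_{k,n})\in[0,n].
\end{equation}

The following lemma recovers the rate from windows of bounded length. Throughout, $v_0,v_1,\dots$ are independent and uniform on $\mathbb S$.

\begin{lemma}\label{lem:window}
Suppose that there are a number $\phi$ and continuous functions $w_{n,i}:\mathbb B\times\mathbb S^n\to[0,1]$, $0\le i<n$, with the following properties.
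\begin{enumerate}
\item[(i)] For fixed $n,i,t$, as $q\to\infty$,
\[
e_{j_{k+i}}^TW_{k,n}e_{j_{k+i}}-w_{n,i}(x_{k-1};g_{j_k},\dots,g_{j_{k+n-1}})\to0
\]
in probability, uniformly in $k\le tq$.
\item[(ii)] As $n\to\infty$, the functions $\bar w_n(x,v)=\frac1n\sum_{i<n}\E[w_{n,i}(x;v_0,\dots,v_{n-1})\mid v_i=v]$ tend to $\phi$ uniformly on $\mathbb B\times\mathbb S$.
\end{enumerate}
Then $\varepsilon_q(t)\to e^{-\phi t}$ for every $t\ge0$.
\end{lemma}

\begin{proof}
Fix $n$ and write $W=W_{k,n}$. All $o(1)$ terms refer to $q\to\infty$ and are uniform in $k\le tq$. With probability $1-o(1)$, the indices $j_k,\dots,j_{k+n-1}$ are distinct. In this case let $J$ be the orthogonal projector onto the corresponding vectors $e_j$. The range of $W$ lies in $\R^r+\spn\{d_{k-1}\}+\operatorname{range}J$. Hence there is an orthogonal projector $K$ of rank at most $r+1$, with $KJ=0$, such that $W=JWJ+KW+JWK$. It follows that
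\[
|\tr(\Sigma_kW)-\tr(\Sigma_kJWJ)|\le2(r+1).
\]
For $i\ne l$, independence gives $\E(e_{j_{k+i}}^T\Sigma_ke_{j_{k+l}})^2\le(q+r)/q^2$. Thus the off-diagonal terms of $\tr(\Sigma_kJWJ)$ contribute $o(1)$ in expectation.

Apply (i) to the diagonal terms and condition on $j_0,\dots,j_{k-1}$. In the $i$th term, the empirical distribution of the vectors other than $g_{j_{k+i}}$ may be replaced by the uniform one. The error is uniformly $o(1)$, because $w_{n,i}$ is continuous on a compact set. The diagonal terms therefore contribute
\[
\frac nq\,\E\sum_{j=1}^q(e_j^T\Sigma_ke_j)\,\bar w_n(x_{k-1},g_j)+o(1).
\]
The sum $\sum_je_j^T\Sigma_ke_j$ is at most $q$ and differs from $\tr\Sigma_k$ by at most $r$. By \eqref{eq:trace}, the numbers $m_k=\E\tr\Sigma_k/q$ satisfy
\[
\Big|m_{k+n}-\Big(1-\frac{n\phi}q\Big)m_k\Big|\le\frac nq\,(\epsilon_n+o(1)),\qquad
\epsilon_n=\|\bar w_n-\phi\|_\infty+\frac{2(r+1)}n .
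\]
Iterating from $m_0=1+r/q$ gives $\limsup_q|\varepsilon_q(t)-e^{-\phi t}|\le t\epsilon_n$. Now let $n\to\infty$.
\end{proof}

The functions $w_{n,i}$ come from a \emph{limit process} in which no column is repeated. In $\R^r\oplus\ell^2$, with orthonormal basis $e_{-1},e_0,e_1,\dots$ of $\ell^2$, its $k$th column is
\[
\tilde a_k=\omega v_k+\sqrt\lambda\,e_k .
\]
We keep the notation $d_k=(x_k,y_k)$, $\Pi_k$ and $W_{k,n}$ for this process, and set $w_{n,i}=\langle e_i,W_{0,n}e_i\rangle$. To follow an error placed in one coordinate, define
\begin{equation}\label{eq:impulse}
z_0=e_0,\quad z_{k+1}=\Pi_kz_k,\quad \delta_k=\langle z_k,d_k\rangle,\quad
D_n=\sum_{k<n}\delta_k^2=1-\|z_n\|^2 .
\end{equation}
Let $D=\lim_nD_n$, and let $f_k$ be the component of $z_k$ in $\R^r$.

\begin{theorem}\label{thm:base}
For tRABCD applied to Example~\ref{ex} and every $t\ge0$,
\[
\lim_{q\to\infty}\varepsilon_q(t)=\exp\Big(-\frac{2\lambda}{1+\lambda}\,t\Big).
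\]
\end{theorem}

\begin{proof}
Take $d_k=\tilde a_k$ in the limit process. The difference in (i) vanishes when the indices in the window are distinct. Since $d_k\perp e_i$ for $k<i$, rotation invariance gives $\E[w_{n,i}\mid v_i=v]=\E D_{n-i}$. Thus (ii) holds with $\phi=\E D$.

We have $\delta_0^2=\lambda$ and $\|f_1\|^2=\lambda\omega^2$. For $k\ge1$,
\[
\delta_k=\omega v_k^Tf_k,\qquad \|f_{k+1}\|^2=\|f_k-\omega\delta_kv_k\|^2=\|f_k\|^2-(1+\lambda)\delta_k^2 .
\]
The numbers $\E\delta_k^2=\omega^2\E\|f_k\|^2/r$ are summable, so $\E\|f_k\|^2\to0$. Hence $\E D=\lambda+\lambda\omega^2/(1+\lambda)=2\lambda/(1+\lambda)$.
\end{proof}

This rate does not depend on $r$. It agrees with the general bound of Lu and Xiao \cite{LX} for randomized coordinate descent, and serves as our baseline.

\section{The method with heavy-ball momentum}\label{sec:hb}

For Example~\ref{ex}, tRABCD-HB \cite[Algorithm 3]{JKY} takes $R_{k+1}$ to be the shortest vector in
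\[
R_k+\spn\{a_{j_k}a_{j_k}^TR_k,\ R_k-R_{k-1}\},\qquad R_{-1}=R_0 .
\]
In particular, $R_k\perp R_k-R_{k-1}$. If $a_{j_k}^TR_k=0$, the iterate does not move and the momentum is lost. Otherwise the step is along the component of $a_{j_k}$ orthogonal to the previous step.

A Gaussian vector almost surely avoids any given countable family of hyperplanes. By induction, \eqref{eq:form} therefore holds almost surely, with $d_k=0$ if $M_k^Ta_{j_k}=0$, and otherwise
\begin{equation}\label{eq:dir}
d_k=\frac{a_{j_k}-c_kd_{k-1}}{s_k},\qquad c_k=a_{j_k}^Td_{k-1},\qquad s_k=\sqrt{1-c_k^2}.
\end{equation}
In the latter case $s_k>0$, because $M_k^Td_{k-1}=0$.

The limit process uses \eqref{eq:dir} with $\tilde a_k$ in place of $a_{j_k}$. It starts from $d_{-1}=x_{-1}+(1-\|x_{-1}\|^2)^{1/2}e_{-1}$, where $x_{-1}\in\mathbb B$. Since $e_k\perp d_{k-1}$,
\begin{equation}\label{eq:chain}
c_k=\omega v_k^Tx_{k-1},\qquad x_k=\Phi(x_{k-1},v_k),\qquad
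\Phi(x,v)=\frac{\omega(I-xx^T)v}{\sqrt{1-\omega^2(v^Tx)^2}} .
\end{equation}
Thus $(x_k)$ is a Markov chain and $s_k^2\ge\lambda$. The weight of $d_k$ outside $\R^r$ is
\begin{equation}\label{eq:eta0}
\eta_k:=\|y_k\|^2=1-\|x_k\|^2=\frac{\lambda+c_k^2\eta_{k-1}}{s_k^2}\in[\lambda,1],\qquad k\ge0 .
\end{equation}
For $k\ge1$, the vector $z_k$ in \eqref{eq:impulse} is orthogonal to $d_{k-1}$ and $e_k$. Hence
\begin{equation}\label{eq:delta}
\delta_0=\frac{\sqrt\lambda}{s_0},\qquad \delta_k=\frac{\omega v_k^Tf_k}{s_k}\quad(k\ge1),\qquad f_{k+1}=f_k-\delta_kx_k .
\end{equation}

\subsection{Convergence Analysis}

Two lemmas are needed. The first shows that the finite iteration rarely loses its momentum, and the second that the limit process forgets its initial state.

\begin{lemma}\label{lem:null}
For tRABCD-HB applied to Example~\ref{ex} and fixed $t$, $\max_{0\le k\le tq}\Prob(d_k=0)\to0$ as $q\to\infty$.
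\end{lemma}

\begin{proof}
Let $\nu_k=\dim\ker M_k^T$, which is nondecreasing in $k$. The columns of $A$ are linearly independent, so $\Prob(d_k=0)\le\E\nu_k/q$. Moreover $\nu_{k+1}\le\nu_k+1$, with equality only if $0\ne d_k\in\operatorname{range}M_k$. If $d_{k-1}$ and $d_{k-2}$ are nonzero, they are orthogonal, and $\operatorname{range}M_k$ is orthogonal to both. Equality then forces $a_{j_k}^Td_{k-2}=0$.

We claim that $\Prob(d_l\ne0,\ a_{j_{l+2}}^Td_l=0)\to0$ uniformly in $l\ge0$. Put $\epsilon=q^{-1/4}$. A vector of norm at most one has at most $\sqrt q$ entries exceeding $\epsilon$ in modulus. Outside an event of probability at most $3/\sqrt q$, we therefore have
\[
|y_{l-2}(j_{l-1})|\le\epsilon,\qquad |y_{l-1}(j_l)|\le\epsilon,\qquad |y_l(j_{l+2})|\le\epsilon,
\]
where the first inequality is omitted for $l=0$. Let $q$ be large and $d_l\ne0$. By the first inequality, either $d_{l-1}=0$ or $\|y_{l-1}\|\ge\sqrt\lambda-\epsilon$. In both cases $1-\|x_{l-1}\|^2\ge\lambda/2$. Since
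\[
s_lx_l=\omega(I-x_{l-1}x_{l-1}^T)g_{j_l}-\sqrt\lambda\,y_{l-1}(j_l)\,x_{l-1},
\]
the second inequality gives $\|x_l\|\ge\omega\lambda/4$. By the third, $a_{j_{l+2}}^Td_l=0$ places $g_{j_{l+2}}$ within $O(\epsilon)$ of the hyperplane $x_l^\perp$. By equidistribution and compactness of $\mathbb S$, the proportion of the $g_j$ in such a band tends to zero uniformly in the hyperplane. This proves the claim.

Consequently $\E\nu_{k+1}\le(1+2/q)\E\nu_k+o(1)$ for $k\ge2$. As $\nu_2\le2$, we obtain $\E\nu_k=o(q)$ uniformly in $k\le tq$.
\end{proof}

\begin{lemma}\label{lem:ergodic}
The chain \eqref{eq:chain} has a unique invariant distribution $\pi$, which is invariant under orthogonal transformations. The law of $x_k$ tends to $\pi$ uniformly in $x_{-1}\in\mathbb B$, in total variation if $r\ge2$ and weakly if $r=1$.
\end{lemma}

\begin{proof}
If $v$ is parallel to $x$ and $\eta=1-\|x\|^2$, then $\|\Phi(x,v)\|^2=\psi(\eta)$, where
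\[
\psi(\eta)=\frac{\omega^2\eta^2}{\lambda+\omega^2\eta},\qquad
\psi'(\eta)=1-\frac{\lambda^2}{(\lambda+\omega^2\eta)^2}\in[0,1-\lambda^2].
\]
For $r=1$, we have $\eta_k=1-\psi(\eta_{k-1})$ and $x_k=v_k\sqrt{1-\eta_k}$. The first map is a contraction, which gives the assertion.

Let $r\ge2$. Fix $v^\circ\in\mathbb S$ and put $x^\circ=\omega v^\circ$. Given $x\in\mathbb B$, choose $v\perp(I-xx^T)v^\circ$. Then $\Phi(x,v)\perp v^\circ$, so $\Phi(\Phi(x,v),v^\circ)=x^\circ$. By continuity and compactness, each neighborhood of $x^\circ$ is reached in two steps with probability bounded below uniformly in $x$.

Next put $x'=\Phi(x^\circ,v)\ne0$. By \eqref{eq:eta0}, $\eta'=1-\|x'\|^2$ is a nonconstant smooth function of $v$. Choose $v$ where its differential is nonzero. We claim that $(v,v')\mapsto\Phi(x',v')$ has rank $r$ at $v'=x'/\|x'\|$, where its value is a nonzero multiple of $x'$. Varying $v'$ alone gives all directions orthogonal to $x'$. Varying $v$ while keeping $v'=x'/\|x'\|$ changes the squared norm $\psi(\eta')$ to first order, since $\psi'(\eta')>0$. This gives the remaining direction.

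By the inverse function theorem with parameters, the two-step laws from all points near $x^\circ$ dominate a fixed positive multiple of Lebesgue measure on a small ball. Hence the four-step laws from all points of $\mathbb B$ dominate a common nonzero measure. This is Doeblin's condition, which implies a unique invariant distribution and uniform convergence in total variation \cite[Chapter 16]{MT}. Orthogonal invariance follows from uniqueness.
\end{proof}

\begin{theorem}\label{thm:limit}
Let $\phi_r(\lambda)=\E D$ for the limit process started from $x_{-1}\sim\pi$. For tRABCD-HB applied to Example~\ref{ex} and every $t\ge0$,
\[
\lim_{q\to\infty}\varepsilon_q(t)=e^{-\phi_r(\lambda)t}.
\]
\end{theorem}

\begin{proof}
We verify the hypotheses of Lemma~\ref{lem:window}. The functions $w_{n,i}$ are continuous because $s_k^2\ge\lambda$ in the limit process.

By Lemma~\ref{lem:null} and the count of large entries in its proof, the following holds with probability $1-o(1)$: all $n$ directions in the window are nonzero, the indices are distinct, and the entries of $y_{k-1}$ at these indices have modulus at most $q^{-1/4}$. Replace $y_{k-1}$ by a nearest vector of the same norm that vanishes at these indices. This moves it by at most $2\sqrt n\,q^{-1/4}$. After the replacement, the directions generated by \eqref{eq:dir} are isometric to those of the limit process started at $x_{k-1}$ with $v_i=g_{j_{k+i}}$. The case $d_{k-1}=0$ corresponds to $x_{-1}=0$. The map \eqref{eq:dir} is Lipschitz where $s_k^2\ge\lambda/2$, so the replacement changes each direction by $o(1)$. This proves (i).

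For (ii), put $F_m(x,v)=\E[D_m\mid x_{-1}=x,\ v_0=v]$. The directions before step $i$ are orthogonal to $e_i,e_{i+1},\dots$, so
\[
\E[w_{n,i}\mid v_i=v]=\E F_{n-i}(x_{i-1},v).
\]
Simultaneous orthogonal transformations of $x$ and $v$ preserve $F_m$. Thus $\int F_m(x,v)\,\pi(dx)$ is independent of $v$, and it increases to $\phi_r(\lambda)$ as $m\to\infty$. For $r\ge2$, (ii) now follows from convergence in total variation.

For $r=1$, we have $s_k^2=\lambda+\omega^2\eta_{k-1}$ and $x_k=\omega\eta_{k-1}v_k/s_k$. By \eqref{eq:delta},
\begin{equation}\label{eq:one}
f_{k+1}=\frac{\lambda}{s_k^2}f_k,\qquad \frac{\lambda}{s_k^2}\le\frac1{2-\lambda}<1\qquad(k\ge1).
\end{equation}
Hence $F_m$ converges uniformly. The family $(F_m)$ is then equicontinuous, so weak convergence suffices for (ii).
\end{proof}

\section{Dependence of the rate on the number of outliers}\label{sec:rates}

The estimates in this section concern the stationary limit process. Put $L=\ln(1/\lambda)$. The letters $c$ and $C$ without subscripts denote positive constants depending only on $r$, and $\asymp$ denotes two-sided bounds with such constants for small $\lambda$.

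For $r\ge2$, let $Z_k$ be the squared cotangent of the angle between $v_k$ and $x_{k-1}$. The latter vector is nonzero by \eqref{eq:chain}, since $\pi$ is supported on $\|x\|\le\omega$. Each $Z_k$ is independent of the past and is distributed as
\[
Z=G_{1/2}/G_{(r-1)/2},\qquad\text{with density proportional to } z^{-1/2}(1+z)^{-r/2}.
\]
Here and below, the $G_a$ are independent gamma variables of shape $a$. The beta integral gives
\begin{equation}\label{eq:gamma}
\E Z^{\gamma}=1,\qquad \gamma=r/2-1 .
\end{equation}
Put $\kappa_k=\lambda+\omega^2\eta_k$, so that $\kappa_k\le\lambda+\eta_k\le2\eta_k$. Then \eqref{eq:chain} and \eqref{eq:eta0} become
\begin{equation}\label{eq:eta}
Y_k:=\frac{c_k^2}{s_k^2}=\frac{(1-\kappa_{k-1})Z_k}{1+\kappa_{k-1}Z_k}\le Z_k,\qquad
\eta_k=\lambda(1+Y_k)+Y_k\eta_{k-1}.
\end{equation}
In particular, $(\eta_k)$ is itself a Markov chain. The coordinates $u_{i,k}=\langle e_i,d_k\rangle$, $i\le k$, satisfy
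\begin{equation}\label{eq:u}
u_{i,k}=\frac{\sqrt\lambda}{s_i}\prod_{l=i+1}^k\Big(-\frac{c_l}{s_l}\Big),\qquad
u_{i,k}^2=\lambda(1+Y_i)Y_{i+1}\cdots Y_k .
\end{equation}
We extend these stationary scalar sequences to negative times, with $u_{i,k}$ defined by \eqref{eq:u}.

For small $\eta_{k-1}$, \eqref{eq:eta} is close to a random affine recursion. The idea that the root $\gamma$ of \eqref{eq:gamma} governs the tail of such a recursion is due to Kesten \cite{K}, and it was applied to stochastic gradient descent in \cite{GSZ}. The values $r=2,3,4$ correspond to $\gamma=0,\frac12,1$.

The first lemma bounds the rate from above. It rests on an energy identity known from the analysis of the normalized LMS algorithm \cite{HSK}.

\begin{lemma}\label{lem:upper}
Write $u_k=u_{0,k}$. Then
\begin{equation}\label{eq:energy}
\sum_{k\ge0}(u_k-\delta_k)^2\le\sum_{k\ge0}u_k^2,\qquad D\le\min\Big\{1,\ 4\sum_{k\ge0}u_k^2\Big\}.
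\end{equation}
For every $n\ge1$ and every finite-dimensional subspace $V$, which may be random,
\begin{equation}\label{eq:sub}
n\phi_r(\lambda)\le\E\tr W_{0,n},\qquad \tr W_{0,n}\le\dim V+4\sum_{k=0}^{n-1}\dist(d_k,V)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Allow an arbitrary $z_0$ in \eqref{eq:impulse}, and put $u_k=\langle z_0,d_k\rangle$ and $\Delta_k=z_0-z_k$. Then $\Delta_{k+1}=\Delta_k+\delta_kd_k$ and $\langle\Delta_k,d_k\rangle=u_k-\delta_k$, whence
\[
\|\Delta_{k+1}\|^2-\|\Delta_k\|^2=u_k^2-(u_k-\delta_k)^2 .
\]
Summation and the triangle inequality give \eqref{eq:energy}. They also give $\langle z_0,W_{0,n}z_0\rangle\le4\sum_{k<n}\langle z_0,d_k\rangle^2$. Summing this over an orthonormal basis of $V^\perp$, and using $W_{0,n}\preceq I$ on $V$, proves the second part of \eqref{eq:sub}.

Finally, $W_{0,k+n}=W_{0,k}+Q^TW_{k,n}Q$ with the contraction $Q=\Pi_{k-1}\cdots\Pi_0$. By stationarity,
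\[
m\,\E\tr W_{0,n}\ge\E\tr W_{0,mn}\ge\sum_{i=1}^{mn}\E D_i .
\]
Divide by $m$ and let $m\to\infty$.
\end{proof}

The next lemma uses an explicit solution of the affine recursion, which goes back to Chamayou and Letac \cite{CL}.

\begin{lemma}\label{lem:pareto}
Let $r\ge3$ and $S=(1+Z_0)\sum_{k\ge0}Z_1\cdots Z_k$. Then $\sum_{k\ge0}u_k^2\le\lambda S$, and $\Prob(S>z)=z^{-\gamma}$ for $z\ge1$.
\end{lemma}

\begin{proof}
The inequality follows from \eqref{eq:eta} and \eqref{eq:u}. Let $X=G_{1/2}/G_\gamma$ be independent of $Z$. Then $1/(1+X)$ has law $\mathrm{Beta}(\gamma,\frac12)$, and its product with $G_{\gamma+1/2}$ has the law of $G_\gamma$. Hence $Z(1+X)$ and $X$ have the same law. By \eqref{eq:gamma} and strict convexity, $\E Z^{\gamma/2}<1$, so $Z_1\cdots Z_k\to0$ almost surely. Iterating the identity in law shows that $\sum_{k\ge1}Z_1\cdots Z_k$ has the law of $X$. Thus $1/S$ is a product of independent $\mathrm{Beta}(\gamma+\frac12,\frac12)$ and $\mathrm{Beta}(\gamma,\frac12)$ variables, and has law $\mathrm{Beta}(\gamma,1)$.
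\end{proof}

A large value of $\eta_k$ does not by itself imply progress, since $y_k$ may point in a direction whose error has already been removed. To account for this, call $k$ a \emph{refresh time} if $Z_k\eta_{k-1}\le\lambda$. This event has conditional probability at least $\Prob(Z\le\lambda)>0$, so refresh times occur infinitely often in both directions. Let $F$ be the event that $0$ is a refresh time, let $T$ be the first positive refresh time, and put
\[
H=\eta_0+\dots+\eta_{T-1}.
\]

\begin{lemma}\label{lem:lower}
For $r\ge2$ and $\lambda\le\frac12$,
\[
\phi_r(\lambda)\ge\frac{\E[\ind_F\min\{1,H\}]}{8r+16},\qquad \E[\ind_FH]=\E\eta_0 .
\]
\end{lemma}

\begin{proof}
The vector $z_{k+1}=(f_{k+1},\,e_0-\sum_{i=0}^k\delta_iy_i)$ is orthogonal to $d_k$. Thus $u_{0,k}=-f_{k+1}^Tx_k+\sum_{i=0}^k\delta_i\langle y_i,y_k\rangle$, and the Cauchy--Schwarz inequality gives
\[
u_{0,k}^2\le2\|f_{k+1}\|^2+2D\,\eta_k(\eta_0+\dots+\eta_k).
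\]
By \eqref{eq:delta}, $\E\|f_k\|^2\le2r\,\E\delta_k^2$ for $k\ge1$. Summing over $k$ and then shifting time, we obtain
\begin{align*}
(4r+8)\phi_r(\lambda)&\ge\E\sum_{k\ge0}u_{0,k}^2\,\ind\{\eta_0+\dots+\eta_k\le2\}\\
&=\E\sum_{i\le0}u_{i,0}^2\,\ind\{\eta_i+\dots+\eta_0\le2\}.
\end{align*}
Let $\tau\le0$ be the last nonpositive refresh time. By \eqref{eq:eta} and \eqref{eq:u},
\[
\eta_0=\sum_{i=\tau}^0u_{i,0}^2+\eta_{\tau-1}Y_\tau\cdots Y_0\le2\sum_{i=\tau}^0u_{i,0}^2,
\]
because $\eta_{\tau-1}Y_\tau\le\lambda$. Splitting according to $\tau=-k$ and shifting time again gives
\begin{align*}
(8r+16)\phi_r(\lambda)&\ge\E\big[\eta_0\,\ind\{\eta_\tau+\dots+\eta_0\le2\}\big]\\
&=\E\Big[\ind_F\sum_{k=0}^{T-1}\eta_k\,\ind\{\eta_0+\dots+\eta_k\le2\}\Big].
\end{align*}
Since $\eta_k\le1$, the last sum is at least $\min\{1,H\}$. The same shift without the restriction on the partial sums gives $\E\eta_0=\E[\ind_FH]$.
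\end{proof}

\begin{theorem}\label{thm:main}
As $\lambda\to0$, the rate in Theorem~\ref{thm:limit} satisfies
\begin{gather*}
\phi_1(\lambda)\sim4\lambda,\qquad \phi_2(\lambda)\asymp\frac1{\ln^2(1/\lambda)},\qquad
\phi_3(\lambda)\asymp\sqrt\lambda,\qquad \phi_4(\lambda)\asymp\lambda\ln\frac1\lambda,\\
\phi_r(\lambda)\sim2\lambda\,\frac{r-2}{r-4}\qquad(r\ge5).
\end{gather*}
Moreover, if $r=1$ or $r\ge5$, then $\phi_r(\lambda)\le12\lambda$ for all $0<\lambda<1$.
\end{theorem}

\begin{proof}
\emph{Step 1: $r=1$.} In the stationary process, $\eta_k=\eta$ and $s_k=s$ are constant. They satisfy $s^2=\lambda+\omega^2\eta$ and, by \eqref{eq:eta0}, $(2s^2-1)\eta=\lambda$. Hence $s^2>\frac12$, $\eta\ge\frac12-\lambda$, and $s^2\to\frac12$ as $\lambda\to0$. Put $\theta=\lambda/s^2$. By \eqref{eq:delta} and \eqref{eq:one},
\[
\delta_0^2=\theta,\qquad |\delta_1|=(1-\theta)\delta_0,\qquad |\delta_{k+1}|=\theta|\delta_k|\quad(k\ge1).
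\]
Therefore $\phi_1(\lambda)=2\theta/(1+\theta)=2\lambda/(s^2+\lambda)$. This is at most $4\lambda$ and asymptotic to $4\lambda$.

\medskip
\emph{Step 2: upper bounds for $r\ge3$.} Lemmas~\ref{lem:upper} and~\ref{lem:pareto} give $\phi_r(\lambda)\le\E\min\{1,4\lambda S\}$. Integrating the tail of $S$ yields $\phi_3(\lambda)\le4\sqrt\lambda$ and $\phi_4(\lambda)\le4\lambda L$ for $\lambda\le\frac14$. For $r\ge5$, we have $\E S=(r-2)/(r-4)\le3$, so $\phi_r(\lambda)\le12\lambda$.

We also record a moment bound. For $r\ge3$, $\varrho=\E Z^{1/4}<1$ because $0<\frac14<\gamma$. By \eqref{eq:eta} and then by stationarity,
\begin{equation}\label{eq:drift}
\E[\eta_k^{1/4}\mid\eta_{k-1}]\le\varrho\,\eta_{k-1}^{1/4}+C\lambda^{1/4},\qquad \E\eta_0^{1/4}\le C\lambda^{1/4}.
\end{equation}

\medskip
\emph{Step 3: the constant for $r\ge5$.} Use the same $v_k$ for all $\lambda$. By orthogonal invariance, we may take $x_{-1}=\sqrt{1-\eta_{-1}}\,\bar x_{-1}$ with a fixed unit vector $\bar x_{-1}$. Define
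\[
\bar c_k=v_k^T\bar x_{k-1},\quad \bar s_k=\sqrt{1-\bar c_k^2},\quad
\bar x_k=\frac{v_k-\bar c_k\bar x_{k-1}}{\bar s_k},\quad
\bar u_k=\frac1{\bar s_0}\prod_{l=1}^k\Big(-\frac{\bar c_l}{\bar s_l}\Big),
\]
and, starting from $\bar\Delta_0=0$,
\[
\bar b_k=\bar\Delta_k^T\bar x_k,\qquad \bar\Delta_{k+1}=\bar\Delta_k+(\bar u_k-\bar b_k)\bar x_k .
\]
By \eqref{eq:drift}, $\eta_{-1}\to0$ in probability. Induction on $k$, with the recursion for $\Delta_k$ in Lemma~\ref{lem:upper}, shows that in probability
\[
d_k\to(\bar x_k,0),\qquad u_k/\sqrt\lambda\to\bar u_k,\qquad (u_k-\delta_k)/\sqrt\lambda\to\bar b_k .
\]

The sum $\sum_k\bar u_k^2$ has the law of $S$, and $\|\bar\Delta_n\|^2=\sum_{k<n}(\bar u_k^2-\bar b_k^2)$. In particular, $\sum_k\E\bar b_k^2\le\E S<\infty$. Given the past and $\bar c_k$, the vector $\bar x_k$ is uniform on the unit sphere of $\bar x_{k-1}^\perp$. Since $\bar\Delta_k^T\bar x_{k-1}=\bar u_{k-1}$, it follows for $k\ge1$ that
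\[
\E[\bar u_k\bar b_k]=0,\qquad (r-1)\,\E\bar b_k^2=\E\|\bar\Delta_k\|^2-\E\bar u_{k-1}^2 .
\]
The second identity shows that $\E\|\bar\Delta_k\|^2\to0$. Hence $\sum_k\E\bar b_k^2=\sum_k\E\bar u_k^2=\E S$.

Now regard $u_k/\sqrt\lambda$ and $(u_k-\delta_k)/\sqrt\lambda$ as elements of $L^2$ for the product of $\Prob$ and counting measure in $k$. By Lemmas~\ref{lem:upper} and~\ref{lem:pareto}, their squared norms are at most $\E S$, which is the squared norm of each limit. Along any almost everywhere convergent subsequence, Fatou's lemma gives convergence of the norms, and hence convergence in $L^2$. Consequently,
\[
\frac{\phi_r(\lambda)}\lambda\to\sum_{k\ge0}\E(\bar u_k-\bar b_k)^2=2\,\E S=2\,\frac{r-2}{r-4}.
\]

\medskip
\emph{Step 4: lower bounds for $r=3,4$.} We first show that $\phi_r(\lambda)\ge c\,\E\eta_0$. Let $P_k$ be the conditional probability, given the past, that $k$ is a refresh time. If $\eta_{k-1}/\lambda$ exceeds a large constant, the term $C\lambda^{1/4}$ in \eqref{eq:drift} is at most $\frac{1-\varrho}2\eta_{k-1}^{1/4}$. Otherwise $P_k\ge c$. Thus
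\[
\frac{1-\varrho}2\,\eta_{k-1}^{1/4}\le\eta_{k-1}^{1/4}-\E[\eta_k^{1/4}\mid\eta_{k-1}]+CP_k .
\]
Sum over $1\le k\le T$. From any starting state, $\sum_{k=1}^TP_k$ has expectation one. Since $\eta_k\le\eta_k^{1/4}\le1$, we get $\E[H\mid\eta_0]\le C$. Applying this bound at the first time when the partial sum of $H$ exceeds one gives
\[
\E[\ind_FH;\ H>1]\le(1+C)\,\Prob(F,\ H>1).
\]
By Lemma~\ref{lem:lower}, $\E\eta_0\le C\,\E[\ind_F\min\{1,H\}]\le C\phi_r(\lambda)$.

It remains to bound $\E\eta_0$ from below. Write $\zeta=\eta_0+\lambda\le2\eta_0$, $Y=Y_1$ and $Z=Z_1$. By \eqref{eq:eta}, $\zeta'=2\lambda+Y\zeta$ has the law of $\zeta$, and $1-Y/Z\le\min\{1,\zeta(1+Z)\}$. For $r=3,4$, we have $\gamma\le1$, and $z^\gamma$ times the density of $Z$ is at most $C(1+z)^{-3/2}$. Hence
\begin{equation}\label{eq:loss}
\E[Z^\gamma-Y^\gamma\mid\zeta]\le C\int_0^\infty w^{-3/2}\min\{1,\zeta w\}\,dw\le C\sqrt\zeta .
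\end{equation}

Let $r=3$. Stationarity, $\E\sqrt Z=1$ and \eqref{eq:loss} give
\[
\E\big[\sqrt{2\lambda+Y\zeta}-\sqrt{Y\zeta}\,\big]=\E\big[\sqrt\zeta\,(\sqrt Z-\sqrt Y)\big]\le C\,\E\zeta .
\]
By \eqref{eq:drift} and Markov's inequality, the event $\{\zeta\le C\lambda,\ Z\le1\}$ has probability at least $c$ for a suitable $C$. The left-hand side is therefore at least $c\sqrt\lambda$, and $\phi_3(\lambda)\ge c\sqrt\lambda$.

Let $r=4$ and $h(z)=z\ln(1/z)$. Stationarity, $\E Z=1$ and \eqref{eq:loss} give
\[
\E[h(\zeta')-h(Y\zeta)]=\E[(Z-Y)h(\zeta)+\zeta Y\ln Y]\le C\,\E\zeta,
\]
where we used $\sqrt\zeta\ln(1/\zeta)\le1$, $Y\ln Y\le Z\ln(1+Z)$ and $\E[Z\ln(1+Z)]<\infty$. By concavity of $h$, the left-hand side is at least $2\lambda\,\E h'(\zeta')=2\lambda(\E\ln(1/\zeta)-1)$. Jensen's inequality and \eqref{eq:drift} give $\E\ln(1/\zeta)\ge L-C$. Hence $\phi_4(\lambda)\ge c\lambda L$ for small $\lambda$.

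\medskip
\emph{Step 5: the lower bound for $r=2$.} Now $Z$ has density $1/(\pi\sqrt z\,(1+z))$, so $\xi_k=\ln Z_k$ is symmetric with finite positive variance. For $0<\epsilon\le1$, direct integration gives
\begin{equation}\label{eq:cauchy}
\tfrac12\sqrt\epsilon\le\Prob(\epsilon Z\ge1)\le\sqrt\epsilon,\qquad
\E[\epsilon(1+Z);\ \epsilon Z<1]\le\sqrt\epsilon .
\end{equation}
Let $\epsilon_k\in(0,1]$ be determined by the past. By \eqref{eq:cauchy}, the conditional mean of $\epsilon_k(1+Z_k)\ind\{\epsilon_kZ_k<1\}$ is at most twice the conditional probability of $\epsilon_kZ_k\ge1$. Therefore
\begin{equation}\label{eq:corr}
\E\sum_{1\le k<\sigma}\epsilon_k(1+Z_k)\le2,\qquad \sigma=\min\{k\ge1:\epsilon_kZ_k\ge1\}.
\end{equation}
By symmetry, the same holds with $1/Z_k$ in place of $Z_k$.

Put $n=\lceil L^2\rceil$ and $\Xi=\xi_1+\dots+\xi_n$. By the central limit theorem, $\Prob(\Xi\le-2L)=\Prob(\Xi\ge2L)$ is bounded below by a positive constant for small $\lambda$. The next two estimates hold for every starting value $\eta_0\in[\lambda,1]$.

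First take $\epsilon_k=\lambda/\eta_{k-1}$, so that $k$ is a refresh time exactly when $\epsilon_k/Z_k\ge1$. By \eqref{eq:eta},
\[
\ln\eta_k\le\ln\eta_{k-1}+\xi_k+\epsilon_k(1+1/Z_k).
\]
If $\Xi\le-2L$ and there is no refresh time in $[1,n]$, the correction terms must sum to at least $L$, because $\eta_n\ge\lambda$. By \eqref{eq:corr}, this has probability at most $2/L$. A refresh time therefore occurs in $[1,n]$ with probability at least $c$.

Next take $\epsilon_k=\eta_{k-1}$, and call $k$ \emph{high} if $\eta_k\ge\frac18$. If $k-1$ is not high, then $\kappa_{k-1}\le2\epsilon_k<\frac14$, and
\[
\eta_k\ge\frac{(1-2\epsilon_k)\,\epsilon_kZ_k}{1+2\epsilon_kZ_k},\qquad
\ln\eta_k\ge\ln\eta_{k-1}+\xi_k-3\epsilon_k(1+Z_k).
\]
The first inequality shows that $\epsilon_kZ_k\ge1$ makes $k$ high. If $\Xi\ge2L$ and no time in $[0,n]$ is high, the correction terms again sum to at least $L$. By \eqref{eq:corr}, this has probability at most $6/L$. A high time therefore occurs in $[0,n]$ with probability at least $c$.

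By the strong Markov property, with probability at least $c^2$ a refresh time in $[1,n]$ is followed by a high time within $n$ steps. The last refresh time not exceeding this high time lies in $[1,2n]$, and the sum of the $\eta_k$ from it until the next refresh time is at least $\frac18$. Stationarity and a union bound give $2n\,\Prob(F,\ H\ge\frac18)\ge c^2$. Lemma~\ref{lem:lower} yields $\phi_2(\lambda)\ge c/L^2$.

\medskip
\emph{Step 6: the upper bound for $r=2$.} Keep $n=\lceil L^2\rceil$. Call $k\in[0,n)$ \emph{small} if $\eta_k\le\lambda^{2/3}$ and \emph{large} if $\eta_k\ge\lambda^{1/3}$. Mark the first large time, and the first large time after each small time. There are at most $1+N$ marks, where $N$ counts the passages from small to large. Let $V$ be spanned by $\R^2$ and the vectors $y_i$ with $i$ marked.

If $k$ is not large, then $\dist(d_k,V)^2\le\lambda^{1/3}$. If $k$ is large, let $i\le k$ be the last mark, so that no time in $[i,k]$ is small. By \eqref{eq:eta}, $\eta_lY_{l+1}\cdots Y_k\le\eta_k\le1$ and $Y_l\le\eta_l/\eta_{l-1}$. For $i<l\le k$, \eqref{eq:u} therefore gives
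\[
u_{l,k}^2\le\frac{\lambda(1+Y_l)}{\eta_l}\le\frac\lambda{\eta_l}+\frac\lambda{\eta_{l-1}}\le2\lambda^{1/3}.
\]
The vector $y_k-\sum_{l=i+1}^ku_{l,k}e_l$ is a multiple of $y_i$, so $\dist(d_k,V)^2\le2n\lambda^{1/3}$. From \eqref{eq:sub},
\begin{equation}\label{eq:two}
n\phi_2(\lambda)\le3+\E N+8n^2\lambda^{1/3}.
\end{equation}

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,-\frac23]$ and $1$ on $[-\frac13,\infty)$. Put $X_k=\chi(L^{-1}\ln\eta_k)$. For small $\lambda$, the map $\eta\mapsto\chi(L^{-1}\ln\eta)$ has Lipschitz constant at most $\lambda^{-2/3}$. By \eqref{eq:eta},
\[
X_k\le\chi\big(L^{-1}(\ln\eta_{k-1}+\xi_k)\big)+\min\{1,\lambda^{1/3}(1+Z_k)\}.
\]
Taylor's formula, $\E\xi_k=0$ and \eqref{eq:cauchy} show that the conditional mean of $X_k-X_{k-1}$, given the past, is at most $C/L^2+2\lambda^{1/6}\le C/L^2$.

Sum the increments $X_k-X_{k-1}$ over those $k<n$ for which the most recent small or large time before $k$ was small. This selection depends only on the past. Each completed passage contributes one, and an unfinished passage contributes a nonnegative amount. Hence $\E N\le Cn/L^2\le C$. Since $n^2\lambda^{1/3}\to0$, \eqref{eq:two} gives $\phi_2(\lambda)\le C/L^2$.
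\end{proof}

The consequence for bounds of the form \eqref{eq:JKY} is as follows.

\begin{corollary}\label{cor}
In Example~\ref{ex}, with any $n_3$ and $p$, let $A$ be the first frontal slice of $\mathcal A$ and let the others vanish. Suppose that $\rho_q\in[0,1]$ and a constant $K$, independent of $q$, satisfy
\[
\E\|\mathcal E^{(k)}\|_F^2\le K\rho_q^k\,\|\mathcal E^{(0)}\|_F^2
\]
for tRABCD-HB, all $k$ and all right-hand sides. Then $\limsup_{q\to\infty}q(1-\rho_q)\le\phi_r(\lambda)$. In particular, for $r=1$ or $r\ge5$ and every fixed $\lambda\in(0,1)$,
\[
\rho_q\ge1-(12+o(1))\,\frac{\sigma_{\min}^2(\bcirc(\mathcal A))}{\Gamma_1\|\mathcal A\|_F^2}\qquad(q\to\infty).
\]
\end{corollary}

\begin{proof}
Average the hypothesis over the Gaussian right-hand side. Since $\rho_q\le e^{-(1-\rho_q)}$, Theorem~\ref{thm:limit} gives $\limsup_qq(1-\rho_q)\le\phi_r(\lambda)+t^{-1}\ln K$ for every $t>0$. Let $t\to\infty$ and apply Theorem~\ref{thm:main}.
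\end{proof}

Table~\ref{tab} collects the results. The speed-up is the ratio of $\phi_r(\lambda)$ to the baseline rate $2\lambda/(1+\lambda)$. By Theorems~\ref{thm:base} and~\ref{thm:limit}, it is also the limiting ratio of the iteration counts needed to reach any fixed relative mean squared error.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{Rates per sweep for Example~\ref{ex}, as $q\to\infty$ and then $\lambda\to0$, with $L=\ln(1/\lambda)$.}
\label{tab}
\begin{tabular}{cccc}
\toprule
Outliers & tRABCD & tRABCD-HB & Speed-up\\
\midrule
$r=1$ & $\sim2\lambda$ & $\sim4\lambda$ & $\to2$\\
$r=2$ & $\sim2\lambda$ & $\asymp L^{-2}$ & $\asymp1/(\lambda L^2)$\\
$r=3$ & $\sim2\lambda$ & $\asymp\sqrt\lambda$ & $\asymp1/\sqrt\lambda$\\
$r=4$ & $\sim2\lambda$ & $\asymp\lambda L$ & $\asymp L$\\
$r\ge5$ & $\sim2\lambda$ & $\sim2\lambda(r-2)/(r-4)$ & $\to(r-2)/(r-4)$\\
\bottomrule
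\end{tabular}
\end{table}

\begin{remark}
For the tensors of Corollary~\ref{cor}, the quantities $\sigma_{\min}(\bcirc(\mathcal A))$, $\Gamma_1$ and $\|\mathcal A\|_F$ are the same in all rows of Table~\ref{tab}. They therefore do not determine even the order of the gain. Since $(r-2)/(r-4)\to1$, no fixed speed-up greater than one holds for all problems, however ill-conditioned they are required to be.
\end{remark}

\section{Conclusion}\label{sec:con}

The effect of minimal residual heavy-ball momentum has been determined on the family of Example~\ref{ex}, in the limit of many lateral slices. With one outlying singular value, or with at least five, the speed-up tends to an explicit constant as $\lambda\to0$, and the rate guaranteed without momentum is sharp up to a constant factor. With two, three or four, the speed-up is unbounded, and its order is given by matching upper and lower bounds.

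The lower bounds restrict every guarantee that is uniform in the right-hand side, for all $n_3$ and $p$. The fast rates are proved only for the Gaussian right-hand sides of Example~\ref{ex}, with $q\to\infty$ taken first. Larger blocks, several active Fourier slices and the leading constants for $r=2,3,4$ are not treated here.

\end{document}
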